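\documentclass[preprint,amsmath,amssymb,aps]{revtex4-1}

\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{How fair can good memory make a game?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the urn game of Burridge, Gao and Mao, agents with memory $\tau$ come within $\tau^{-1/2}$ of sharing yields fairly when their switching rate $\epsilon$ tends to zero. We determine, up to constant factors, the best that can be done at small positive $\epsilon$ and large $\tau$ by an infinite population of identical agents. Over all temperatures and all non-increasing forgetting functions, the least long run payoff gap is of order $\tau^{-1/2}$ up to $\tau=\epsilon^{-2/3}$, then $(\epsilon/\tau)^{1/5}$ up to $\tau=\epsilon^{-3/2}$, and $\tau^{-1/3}$ thereafter. A sum of two exponentials attains these orders. Inside the middle range the original flat window misses them at every temperature. A non-monotone memory, started from a prepared state, recovers $\tau^{-1/2}$ up to a logarithm for a stretched exponential time. All bounds are proved for the nonlinear game with random yields.
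\end{abstract}

\maketitle

\emph{Introduction} -- Foragers and traders who share an uncertain resource must judge from experience where to go next. Burridge, Gao and Mao \cite{BGM} modelled this with two urns of random yield, between which agents switch at rate $\epsilon$ according to the average of the last $\tau$ payoffs. They found that memory lowers the effective temperature: as $\epsilon\to0$, agents who always follow their estimates settle at a distance of order $\tau^{-1/2}$ from the fair state, where both urns pay the same on average. At positive $\epsilon$ a Hopf bifurcation interrupts this cooling. They proposed replacing the flat average by a general forgetting function, which raises the question of how much fairness the best such function can deliver.

Later work has examined cycles and stability in other games with memory \cite{Bur15,BGM17,Bis17,Bal20}. Exponential forgetting has been studied in the minority game \cite{Cha06} and in deterministic congestion games, where cooling moves the fixed point toward Nash equilibrium but can destabilize it \cite{Bie22}. For recency weighted sampling, concentration about a perturbed equilibrium is known at fixed sample size \cite{Aur20}. Limits imposed by noise are known for no-regret learning \cite{Mut20} and for molecular feedback \cite{Les10}. We know of no earlier bound on the accuracy of the urn game that covers all forgetting functions and temperatures.

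In this Letter we find the optimal order of the payoff gap among all memories that fade with age. The lower bound assumes neither stability nor stationarity, so it also covers limit cycles. The optimum is reached by a long term store combined with a short term store, as in two-store models of human memory \cite{Atk68}. We then show that the flat window is not optimal, and that the barrier is due to fading itself. Both of our constructions borrow from classical loop shaping \cite{Bod45}, and our energy estimate uses the multiplier inequality of Zames and Falb \cite{Zam68}. Related passivity methods were brought to population games in \cite{Fox13}.

\emph{Model definition} -- In round $t$ the urns yield $\omega nU_t$ and $nV_t$, where $\omega>1$, $n$ is the number of agents, and all $U_t,V_t$ are independent and uniform on $[0,1]$. If a fraction $\phi_t$ occupies urn 1, the payoff difference and its remembered value are
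\begin{equation}
D_t=\frac{V_t}{1-\phi_t}-\frac{\omega U_t}{\phi_t},\qquad
\Delta_t=\sum_{s\ge0}k_sD_{t-s}.
\end{equation}
A \emph{forgetting function of memory} $\tau\in\mathbb N$ is a sequence with
\begin{equation}
k_s\ge0,\qquad \sum_s k_s=1,\qquad \sum_s(s+1)k_s\le\tau .
\end{equation}
It is \emph{fading} if $k_0\ge k_1\ge\cdots$. The flat window of \cite{BGM}, $k_s=1/\tau$ for $s<\tau$, is an example. We keep the switching probabilities of \cite{BGM} and take $n\to\infty$, which retains the noise in the yields:
\begin{equation}
\phi_{t+1}=(1-\epsilon)\phi_t+\epsilon g_t,\qquad g_t=G(\beta\Delta_t),\qquad G(x)=\tfrac12(1-\tanh x).
\label{dyn}
\end{equation}
Here $\beta\in(0,\infty]$ is the inverse temperature, and $\beta=\infty$ gives a step function with value $1/2$ at zero. The initial data are any $\phi_0\in(0,1)$ and any numbers $D_t$, $t<0$, with $|D_t|\le1+\omega$.

Given the past, $D_t$ has mean $m(\phi_t)$, where
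\begin{equation}
m(\phi)=\frac12\left(\frac1{1-\phi}-\frac\omega\phi\right).
\end{equation}
This vanishes at the fair state $\phi_*=\omega/(1+\omega)$, and $|\phi-\phi_*|\le|m(\phi)|$. We measure unfairness by the mean payoff gap
\begin{equation}
\Gamma_T=\frac1T\sum_{t=0}^{T-1}|m(\phi_t)|.
\end{equation}
Throughout, $0<\epsilon\le\epsilon_0$ and $\tau\ge\tau_0$. These two thresholds, and the positive constants $c,C$, depend only on $\omega$ unless we say otherwise.

\emph{Results (fading memory)} -- Define
\begin{equation}
\Lambda=\max\{\tau^{-1/2},\min[(\epsilon/\tau)^{1/5},\tau^{-1/3}]\}
=\begin{cases}
\tau^{-1/2},&\tau\le\epsilon^{-2/3},\\
(\epsilon/\tau)^{1/5},&\epsilon^{-2/3}\le\tau\le\epsilon^{-3/2},\\
\tau^{-1/3},&\tau\ge\epsilon^{-3/2}.
\end{cases}
\end{equation}

\noindent\textbf{Theorem 1.} (a) \emph{For every fading forgetting function of memory $\tau$, every $\beta$, all initial data and all $T\ge\tau^2/\epsilon$,}
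\[
\EE\min(1,\Gamma_T)\ge c\Lambda .
\]
\emph{Without the fading assumption the same holds with $\tau^{-1/2}$ in place of $\Lambda$.}

(b) \emph{Let $\beta=\Lambda^{-1}$, $\ell=\Lambda^{-2}$ and}
\begin{equation}
k_s=\frac{(1-1/\tau)^s+(1-1/\ell)^s}{\tau+\ell}.
\label{two}
\end{equation}
\emph{This function is fading with memory $\tau$, and $\limsup_{T\to\infty}\EE\Gamma_T\le C\Lambda$ for all initial data.}

The exponents have a simple explanation. A gap of size $\delta$ requires a temperature $O(\delta)$, and is hidden by noise for $\ell\approx\delta^{-2}$ rounds. A fading memory gives these rounds a weight of order at least $\ell/\tau$. Their noise therefore shifts $g_t$ by about $\ell/\tau$, and moves the population by about $\min(1,\epsilon\ell)\ell/\tau$. This displacement must itself be $O(\delta)$.

\emph{Results (other memories)} -- The original model obeys a stronger bound.

\noindent\textbf{Theorem 2.} \emph{For the flat window of length $\tau$, every $\beta$, all initial data and all $T\ge\tau^2/\epsilon$,}
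\[
\EE\Gamma_T\ge c\,(\tau+\epsilon^{-1}\ln\epsilon^{-1})^{-1/3}.
\]
\emph{If $\beta=\infty$ then $\EE\Gamma_T\ge c\epsilon^{1/3}$, however large $\tau$ is.}

Thus (\ref{two}) beats the flat window by a power of $\epsilon$ whenever $\tau\asymp\epsilon^{-a}$ with $2/3<a<3/2$. At $a=1$ its gap is $O(\epsilon^{2/5})$, while that of the flat window is at least $c(\epsilon/\ln\epsilon^{-1})^{1/3}$. To do better still, agents must weight some old payoffs above recent ones.

\noindent\textbf{Theorem 3.} \emph{Fix $\epsilon$. For all sufficiently large $\tau$ there are a forgetting function of memory $\tau$, a value of $\beta$ and initial data such that}
\[
\EE\min(1,\Gamma_T)\le C_{\omega,\epsilon}\,\tau^{-1/2}\ln\tau
\qquad\text{\emph{for all }}T\le\exp(\tau^{1/20}).
\]

\emph{Analysis (temperature)} -- We begin the proof of Theorem 1(a) without assuming fading. Put $\delta=\EE\min(1,\Gamma_T)+1/\tau$. Since $1/\tau$ is negligible beside $\tau^{-1/2}$, it suffices to bound $\delta$ below, and we may suppose that $\delta$ is less than a small constant.

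Let $\xi_t=(1+\omega)(V_t-U_t)$ be the payoff difference in the fair state, extended to an independent sequence on $\mathbb Z$. In $D_t-\xi_t$ the coefficients of $U_t$ and $V_t$ have the same sign and sum to $2m(\phi_t)$, so $|D_t-\xi_t|\le2|m(\phi_t)|$.

Let $\sigma$ be the first $t<T$ with $\sum_{s=0}^t|m(\phi_s)|>T$, or $T$ if there is none. Then $\PP(\sigma<T)\le\delta$. For $t\ge\sigma$ we replace $D_t$ by $\xi_t$, and compute $\Delta_t,g_t$ from the modified sequence. Now $|D_t-\xi_t|\le M_t$, where $M_t$ equals $2(1+\omega)$ for $t<0$, $2|m(\phi_t)|$ for $0\le t<\sigma$, and zero afterwards. Note that $M_t$ is known before round $t$.

Move the origin of time to an independent uniform point of $\{0,\dots,\lfloor T/2\rfloor\}$. In the new time,
\begin{equation}
\EE M_t\le C\,[\delta+\max(-t,0)/\tau^2].
\label{M}
\end{equation}
On $\{\sigma=T\}$ we may sum $g_t=\phi_t+(\phi_{t+1}-\phi_t)/\epsilon$. Summing over the possible origins gives $|\EE g_0-\phi_*|\le C\delta$. Likewise, the mean $\bar g$ of $g_t$ over any $J$ consecutive rounds in $[0,2\tau]$ satisfies
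\begin{equation}
\EE|\bar g-\phi_*|\le C\delta\,[1+1/(\epsilon J)].
\label{block}
\end{equation}

Let $Z$ be an independent logistic variable with $\PP(Z<-x)=G(\beta x)$, or $Z=0$ if $\beta=\infty$. In either case
\begin{equation}
|G(\beta x)-G(\beta x')|\le\PP(|x'+Z|\le|x-x'|).
\label{cross}
\end{equation}
Write $F_s$ and $w_s^2$ for the distribution function and variance of $Z+\sum_{j\le s}k_j\xi_j$, allowing $s=\infty$, and put $w_{-1}^2=\Var Z$. These laws are symmetric and log-concave, since that class is closed under convolution and weak limits. Any such law with variance $w^2>0$, density $f$ and distribution function $F$ obeys
\begin{equation}
\frac{\min(F,1-F)}{\sqrt3\,w}\le f\le\frac1w .
\label{lc}
\end{equation}
This follows from the standard bounds $1/12\le w^2f(0)^2\le1/2$ and the monotonicity of $f/(1-F)$ \cite{Hen80,Sau14}.

The variable $\sum k_s\xi_{-s}$ is symmetric, and by (\ref{M}) it is within $C\delta$ of $\Delta_0$ in $L^1$. Thus (\ref{cross}), (\ref{lc}) and Markov's inequality give $|\EE g_0-\frac12|\le2y/w_\infty+C\delta/y$ for every $y>0$. Take $y=\sqrt{\delta w_\infty}$. Because $\phi_*>1/2$, we obtain
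\begin{equation}
\beta^{-1}+\|k\|_2\le Cw_\infty\le C\delta .
\label{cold}
\end{equation}
The first $2\tau$ weights sum to at least $1/2$, so $\|k\|_2^2\ge1/(8\tau)$. Hence $\delta\ge c\tau^{-1/2}$ for every forgetting function.

\emph{Analysis (fading memory)} -- Now let $k$ be fading. Set
\[
\ell=\lfloor c_2^2/\delta^2\rfloor,\qquad L=\lfloor c_1\ell\rfloor,\qquad \theta=\delta\,[1+1/(\epsilon L)].
\]
We will choose $c_1$ small and then $c_2\le c_1$ smaller. Until then, $c$ and $C$ do not depend on either. By the preceding bound we may assume $2\ell<\tau$, and $L$ is large because $\delta$ is small.

Put $\kappa_s=\sum_{j\le s}k_j$, $\kappa=\kappa_{2\ell}$, $w=w_{2\ell}$ and $\lambda=\kappa/(w\sqrt\ell)$. Monotonicity gives $\kappa/\ell\ge\max[k_\ell,1/(4\tau)]$ and $\kappa_\ell\ge\kappa/2$, while Cauchy--Schwarz gives $\lambda\le C$. Moreover $w_s^2/\kappa_s$ is non-increasing, so $w_\ell\ge w/\sqrt2$ and
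\begin{equation}
\sum_{s\le2\ell}\frac{k_s}{w_s}\le\frac{\sqrt\kappa}{w}\sum_{s\le2\ell}\frac{k_s}{\sqrt{\kappa_s}}\le\frac{2\kappa}{w}.
\label{sum}
\end{equation}
We claim that, once $c_1$ and $c_2$ are fixed,
\begin{equation}
\lambda\le C\theta\le C(\delta+\delta^3/\epsilon).
\label{key}
\end{equation}
This will finish the proof. Indeed (\ref{cold}) gives $w\sqrt\ell\le C$, so $\lambda\ge c\kappa\ge c/(\tau\delta^2)$. Then $1/\tau\le C(\delta^3+\delta^5/\epsilon)$, as required. Since $\lambda\le C$, we need only prove (\ref{key}) when $\theta\le c_1$. There are three steps.

First we remove the feedback after time zero. Let $\mathcal G$ denote everything known before round $0$. For $t\in I=\{\ell,\dots,\ell+L-1\}$ define
\[
P_t=\sum_{s>t}k_sD_{t-s},\qquad
g_t^0=G\Big(\beta\Big[P_t+\sum_{s\le t}k_s\xi_{t-s}\Big]\Big).
\]
As in Lindeberg's method, pass from $g_t$ to $g^0_t$ by replacing $D_{t-s}$ with $\xi_{t-s}$ for $s=0,1,\dots,t$, in that order. Step $s$ alters the remembered difference by at most $k_sM_{t-s}$. Given the rounds before $t-s$, the new difference plus $Z$ has density at most $1/w_s$. Hence (\ref{M}), (\ref{cross}) and (\ref{sum}) give
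\[
\EE|g_t-g_t^0|\le\sum_{s\le t}2k_s\EE M_{t-s}/w_s\le C\delta\kappa/w\le Cc_2\lambda .
\]
By (\ref{block}), the mean $\bar g^0$ of $g^0_t$ over $I$ satisfies
\begin{equation}
\EE|\bar g^0-\phi_*|\le C(\theta+c_2\lambda).
\label{frozen}
\end{equation}

Second, we show that the past leaves the agents undecided. Let $\pi_t=\EE[g_t^0|\mathcal G]=F_t(-P_t)$. For $t\in I$ we have $P_\ell-P_t=\sum_{i\ge1}a_iD_{-i}$, where the numbers $a_i=k_{\ell+i}-k_{t+i}$ satisfy $0\le a_i\le k_\ell$, $\sum a_i\le Lk_\ell$ and $\sum ia_i\le L$. Using (\ref{M}) and $1/\tau\le\delta\le L^{-1/2}$,
\[
\EE|P_t-P_\ell|\le C[k_\ell(\sqrt L+L\delta)+L/\tau^2]\le C\kappa\sqrt L/\ell\le Cw\sqrt{c_1}.
\]
By (\ref{lc}) we also have $\sup|F_t-F_\ell|\le Ck_\ell\sqrt L/w\le C\sqrt{c_1}$. Therefore $\EE|\pi_t-\pi_\ell|\le C\sqrt{c_1}$. The mean of $\pi_t$ over $I$ is $\EE[\bar g^0|\mathcal G]$, so (\ref{frozen}) yields $\EE|\pi_t-\phi_*|\le C\sqrt{c_1}$. We fix $c_1$ so that
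\begin{equation}
\EE\min(\pi_t,1-\pi_t)\ge(1-\phi_*)/2\qquad(t\in I).
\label{undec}
\end{equation}

Third, we show that undecided agents respond to fresh noise. Fix $s\le t\in I$ and write $k_s\xi_{t-s}=a\eta$, where $a=(1+\omega)k_s$ and $\eta$ has density $\varphi(y)=1-|y|$ on $[-1,1]$. Let $\tilde f$ be the density of $Z+\sum_{j\le t,\,j\ne s}k_j\xi_{t-j}$. It exists because (\ref{cold}) forces $1>k_0\ge k_1>0$. Since
\[
\int_y^1v\varphi(v)\,dv=\tfrac16(1-|y|)^2(1+2|y|)\ge\tfrac16\varphi(y)^2,
\]
integration by parts and Cauchy--Schwarz give, with $x=-P_t$,
\[
-\EE[\eta g_t^0|\mathcal G]\ge\frac a6\int_{-1}^1\tilde f(x-ay)\varphi(y)^2dy
\ge\frac{aF_t'(x)^2}{6\int_{-1}^1\tilde f(x-ay)\,dy}.
\]
The last integral is twice a symmetric log-concave density of variance at least $w_t^2$. By (\ref{lc}) and (\ref{undec}) we conclude that $-\EE[\xi_{t-s}g_t^0]\ge ck_s/w$. Thus the variables
\[
X=\bar g^0-\EE[\bar g^0|\mathcal G],\qquad Y=\ell^{-1/2}\sum_{i=0}^{2\ell-1}\xi_i
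\]
satisfy $-\EE[XY]\ge c\lambda$.

Now reveal $\xi_0,\dots,\xi_{2\ell-1}$ in turn. Revealing $\xi_{t-s}$ changes the conditional mean of $g_t^0$ by at most $\min(1,Ck_s/w_{s-1})\le Ck_s/w_s$. By (\ref{sum}), each martingale increment of $X$ is at most $C\kappa/(wL)$ in size, so $\|X\|_2\le C\lambda/c_1$. H\"older's inequality gives
\[
c\lambda\le\|Y\|_4\|X\|_1^{1/2}\|X\|_2^{1/2}.
\]
As $\|Y\|_4\le C$, it follows that $cc_1\lambda\le\|X\|_1\le2\EE|\bar g^0-\phi_*|$. Comparing with (\ref{frozen}) and choosing $c_2$ small proves (\ref{key}), and with it Theorem 1(a).

\emph{Analysis (flat window)} -- For Theorem 2 we run the same argument with $\sigma=T$ and $\delta=\EE\Gamma_T+1/\tau$. Again $\delta\ge c\tau^{-1/2}$, so it suffices to bound $\delta$. For the flat window $\lambda\asymp\min(1,\beta\sqrt\ell/\tau)$. When $\beta=\infty$, (\ref{key}) gives $\delta\ge c\epsilon^{1/3}$, which implies both assertions.

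For finite $\beta$ the idea is that, within one memory span, the dynamics contracts phase space too slowly to remove the entropy supplied by the yields. Theorem 1 covers $\tau\ge\epsilon^{-3/2}$. We may therefore suppose that $\tau\le\epsilon^{-3/2}$ and that $\delta^3\le c_3\min(\epsilon,1/\tau)$ for a small constant $c_3$. Then $\theta$ is small, so (\ref{key}) gives $\beta\sqrt\ell/\tau\le C\theta$. Together with (\ref{cold}), this implies $1\le c/\delta\le\beta\le\tau$.

Define $\Delta_*$ by $G(\beta\Delta_*)=\phi_*$. For $0\le t\le\tau$ and $J\le\tau$ let $\mathcal O=\max_{0\le j<J}|\Delta_{t+j}-\Delta_t|$. The recursion
\begin{equation}
\Delta_t=\Delta_{t-1}+(D_t-D_{t-\tau})/\tau,
\label{flat}
\end{equation}
with (\ref{M}) and Doob's inequality, gives $\EE\mathcal O\le C(\sqrt J+J\delta)/\tau$. Either $|\Delta_t-\Delta_*|\le2\mathcal O$, or the mean of $g$ over these $J$ rounds differs from $\phi_*$ by at least $c\min(1,\beta|\Delta_t-\Delta_*|)$. So for $0<\beta'\le\beta$, by (\ref{block}),
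\begin{equation}
\EE\min(1,\beta'|\Delta_t-\Delta_*|)\le C\left[\delta+\frac{\delta}{\epsilon J}+\frac{\beta'(\sqrt J+J\delta)}\tau\right].
\label{spread}
\end{equation}
With $\beta'=\beta$ and $J=\ell$ the right side is at most $C\theta$. Hence the event $\Omega=\{\beta|\Delta_0-\Delta_*|\le1\}$ has probability at least $1/2$.

Next put $y_0=\sqrt{\delta/(\epsilon\tau)}$ and $y=|\Delta_t-\Delta_*|/\delta$. We have $\delta\le y_0\le1$, since $\epsilon\tau\delta\le\epsilon\tau^{2/3}\le1$ and $\delta=\delta^3/\delta^2\le Cc_3\epsilon\tau$. Take $\beta'=c/\delta$ and $J=\lceil y_0\tau\rceil$. Theorem 1 gives $J\delta^2\ge\sqrt{\delta^5\tau/\epsilon}\ge c$, so (\ref{spread}) yields $\EE\min(1,y)\le Cy_0$. Also $\EE y\le C$, by (\ref{M}) and (\ref{cold}). Consequently
\[
\EE\ln(1+y/y_0)\le\EE[\min(1,y)/y_0+\ln(1+y)]\le C .
\]

Work under $\PP(\cdot|\Omega)$, which at most doubles these expectations. Let $h$ be differential entropy, conditional on everything known at the end of round $0$. Gibbs' inequality with the density $(2\delta y_0)^{-1}[1+|x-\Delta_*|/(\delta y_0)]^{-2}$ gives $h(\Delta_t)\le\ln(C\delta y_0)$. In particular $S_t=h(\phi_t,\Delta_t)\le C$.

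For $1\le t\le\tau$ the term $D_{t-\tau}$ in (\ref{flat}) is known. Given $\phi_t$, the term $D_t$ is independent of $\Delta_{t-1}$, and its entropy is nonnegative because it contains an independent uniform summand of width at least one. Thus $h(\Delta_1)$ and $h(\Delta_2|\phi_2)$ are at least $-\ln\tau$. Also $\phi_1$ is known, $|G'(x)|\ge e^{-2|x|}/2$ and $\beta\EE|\Delta_1|\le C$. A change of variables gives $h(\phi_2)\ge\ln(\epsilon\beta/\tau)-C$, so $S_2\ge-C\ln\epsilon^{-1}$.

For $3\le t\le\tau$ the map $(\phi_{t-1},\Delta_{t-1})\mapsto(\phi_t,\Delta_{t-1})$ is injective with Jacobian $1-\epsilon$. We use the entropy power inequality $e^{2h(X+X')}\ge e^{2h(X)}+e^{2h(X')}$ for independent variables \cite{Cov06}, which extends to conditional entropies by Jensen's inequality. It gives $e^{2h(\Delta_t|\phi_t)}\ge e^{2h(\Delta_{t-1}|\phi_t)}+\tau^{-2}$, whence
\[
S_t-S_{t-1}\ge\ln(1-\epsilon)+\frac{e^{-2h(\Delta_t|\phi_t)}}{2\tau^2}\ge-2\epsilon+\frac{c\epsilon}{\tau\delta^3}.
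\]
Summing over $t$ yields $\delta^{-3}\le C(\tau+\epsilon^{-1}\ln\epsilon^{-1})$. This proves Theorem 2.

\emph{Analysis (two stores)} -- We return to the unmodified process and the original time. For finite $\beta$ let $\bar\phi\in(1/2,\phi_*)$ be the unique solution of $\bar\phi=G(\beta m(\bar\phi))$. Then $\bar m=m(\bar\phi)$ satisfies $\beta|\bar m|\le\frac12\ln\omega$. Define
\begin{gather*}
\psi_t=\phi_t-\bar\phi,\qquad d_t=D_t-\bar m,\qquad z_t=\beta(\Delta_t-\bar m),\\
u(z)=\bar\phi-G(\beta\bar m+z),\qquad u_t=u(z_t),\qquad
\chi_t=\frac{\psi_t^2}{\phi_t(1-\phi_t)},
\end{gather*}
so that $\psi_{t+1}=(1-\epsilon)\psi_t-\epsilon u_t$. The slopes $b=m'(\bar\phi)$ and $b'=u'(0)$ lie in $[c,C]$, and $zu(z)\ge c\min(z^2,|z|)$.

Take $\epsilon_0\le(1-\phi_*)/8$. Let $\hat\phi_t$ be the nearest point to $\phi_t$ in $[\epsilon_0,1-\epsilon_0]$, and let $\hat D_t$ be $D_t$ evaluated at $\hat\phi_t$. Then $\zeta_t=\hat D_t-m(\hat\phi_t)$ is a bounded martingale difference, and
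\begin{equation}
d=b\psi+\zeta+e,\qquad u=b'z+e',\qquad |e|\le C\chi,\qquad |e'|\le Czu .
\label{rem}
\end{equation}
Let $x$ denote the backward shift, $K(x)=\sum k_sx^s$ and $A=bb'\beta$. Apart from a deterministic transient due to the initial data, we have exactly
\begin{equation}
\psi=-b^{-1}H(\zeta+e)-Re',\qquad
R=\frac{\epsilon x}{1-(1-\epsilon)x+\epsilon AxK},\qquad H=AKR .
\label{lin}
\end{equation}
Norms of power series will refer to their coefficients.

Now choose $k,\beta,\ell$ as in Theorem 1(b). Since $\tau^{2/3}\le\ell\le\tau$, we have $\sum(s+1)k_s=(\tau^2+\ell^2)/(\tau+\ell)\le\tau$. Write $\la X\ra=T^{-1}\sum_{t=0}^{T-1}\EE X_t$, and omit terms that vanish as $T\to\infty$. All expectations are finite, because $\phi_t$ and $1-\phi_t$ shrink by at most a factor $1-\epsilon$ per round. We will control the remainders in (\ref{rem}) through the global estimate
\begin{equation}
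\la\chi\ra+\la zu\ra/\beta\le C\beta/\tau .
\label{energy}
\end{equation}

To prove it, put $p=1-1/\tau$, $q=1-1/\ell$ and $\rho=(p+q)/2$. Then
\[
\frac{k_0}{K(x)}=\frac{(1-px)(1-qx)}{1-\rho x}
=1-\rho x-\frac{(p-q)^2x^2}{4(1-\rho x)}=1-\sum_{j\ge1}f_jx^j,
\]
with $f_j\ge0$ and $\sum f_j=1-k_0$. Thus $\beta k_0d_t=k_0z_t+\sum f_j(z_t-z_{t-j})$. The function $\Phi(z)=\int_0^zu$ is convex and nonnegative, so $(z_t-z_{t-j})u_t\ge\Phi(z_t)-\Phi(z_{t-j})$. Summing over $t$, as in \cite{Zam68}, gives $\la zu\ra\le\beta\la du\ra$. Let $v=\psi+u=\phi-g$. Since $[m(\phi)-\bar m]\psi\ge\chi/2$,
\begin{equation}
\la zu\ra/\beta+\tfrac12\la\chi\ra\le\la dv\ra
=\la(D-\hat D)v\ra+\la[m(\hat\phi)-\bar m]v\ra+\la\zeta v\ra .
\label{split}
\end{equation}

The first term on the right arises only when an urn is nearly empty. If $\phi<\epsilon_0$ then $-\omega/\phi\le D-\hat D\le0$, so $(D-\hat D)v\le\omega(g-\phi)_+/\phi$. Consider $Q=[1/\phi-1/(2\epsilon_0)]_+$. When $\phi<\epsilon_0$ and $g>\phi$, it falls in the next round by at least $\epsilon(g-\phi)/(2\epsilon_0\phi)$. It rises only when $\phi<4\epsilon_0$, and then by at most $2\epsilon/\phi$. As $Q\ge0$,
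\[
\left\la\frac{(g-\phi)_+}{\phi}\,1_{\phi<\epsilon_0}\right\ra
\le4\epsilon_0\left\la\frac{1_{\phi<4\epsilon_0}}\phi\right\ra
\le\frac{16\epsilon_0}{(1-\phi_*)^2}\la\chi\ra .
\]
The same argument applies to the other urn, with $1-\phi$ and $1-g$. We fix $\epsilon_0$ so that the first term is at most $\la\chi\ra/4$.

For the other two terms, the bounds $|u'|\le1/2$, $\|(1-x)K\|_1=2k_0\le4/\tau$ and $|d|\le C(1+\chi)$ give
\[
\mathcal V:=\la|u_t-u_{t-1}|\ra\le C(\beta/\tau)(1+\la\chi\ra).
\]
Now $v_t=(1-\epsilon)v_{t-1}+u_t-u_{t-1}$. This implies $\epsilon\la|v|\ra\le\mathcal V$, and also $\la\zeta v\ra\le C\mathcal V$ because $\EE[\zeta_tv_{t-1}]=0$. Let $W(\phi)$ be a primitive of the Lipschitz function $m(\hat\phi)-\bar m$. Then $W(\phi_{t+1})-W(\phi_t)=-\epsilon v_tW'(\phi_t)+O(\epsilon^2v_t^2)$, and $|v|\le1$. So the middle term of (\ref{split}) is at most $C\epsilon\la|v|\ra\le C\mathcal V$. Since $\beta/\tau\le\tau^{-1/2}$ is small, (\ref{energy}) follows.

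We have $|m(\phi)|\le C(\beta^{-1}+|\psi|+\chi)$ and $\beta/\tau\le1/\beta$. It therefore remains to prove $\la|\psi|\ra\le C/\beta$ in each of the three ranges.

If $\tau\ge\epsilon^{-3/2}$ then $\tau=\beta^3$, and $\la|\psi|\ra\le\la\chi\ra^{1/2}\le C/\beta$.

If $\tau\le\epsilon^{-2/3}$ then $\tau=\beta^2$, and (\ref{energy}) gives $\la|z|\ra\le C$. Using $z=\beta Kd$, (\ref{rem}) and $|\psi_t-\psi_{t-s}|\le\epsilon s$,
\[
\la|\psi|\ra\le C\big(\la|z|\ra/\beta+\|k\|_2+\la\chi\ra+\epsilon\tau\big)\le C/\beta .
\]

In the middle range $\tau=\epsilon\beta^5$, and both $\alpha=\epsilon\ell$ and $r=\ell/\tau$ lie in $[0,1]$. Here the short term store supplies the damping. With $B=\epsilon Ak_0\ell^2=2bb'/(1+r)\in[c,C]$,
\begin{gather*}
R=\epsilon x(1-px)(1-qx)/\Pi,\qquad H=B\ell^{-2}x(1-\rho x)/\Pi,\\
\Pi=[1-(1-\epsilon)x](1-px)(1-qx)+B\ell^{-2}x(1-\rho x).
\end{gather*}
The substitution $1/x=1+y/\ell$ turns $(\ell/x)^3\Pi$ into
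\[
(y+\alpha)(y+r)(y+1)+B(1+y/\ell)[y+(1+r)/2].
\]
Without the term $y/\ell$ this is $y^3+a_2y^2+a_1y+a_0$, where $a_2=1+\alpha+r$, $a_1=\alpha+r+\alpha r+B$ and $a_0=\alpha r+B(1+r)/2$. The coefficients are positive and $a_2a_1-a_0\ge B/2$, so by the Routh--Hurwitz criterion all roots have negative real part. By compactness, for large $\ell$ the roots $y_i$ of the full cubic satisfy $|y_i|\le C$ and $\operatorname{Re}y_i\le-c$.

Hence $\Pi=\prod_{i=1}^3(1-\mu_ix)$ with $|\mu_i|\le1-c/\ell$ and $|1-\mu_i|\le C/\ell$, and the transient in (\ref{lin}) decays. We have $\|(1-\mu_ix)^{-1}\|_1\le C\ell$ and $\|(1-\mu_ix)^{-1}\|_2\le C\sqrt\ell$. For $\nu=p,q,\rho$ the series $(1-\nu x)/(1-\mu_ix)=1+(\mu_i-\nu)x/(1-\mu_ix)$ has $1$-norm at most $C$. Therefore
\[
\|R\|_1\le C\epsilon\ell,\qquad\|H\|_1\le C,\qquad\|H\|_2\le C\ell^{-1/2}.
\]
Equations (\ref{rem})--(\ref{energy}) now give $\la|\psi|\ra\le C(\ell^{-1/2}+\beta/\tau+\epsilon\ell\beta^2/\tau)\le C/\beta$. This completes Theorem 1.

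\emph{Analysis (non-monotone memory)} -- In proving Theorem 3 we let constants depend also on $\epsilon$. Put $N=\lfloor\frac12\log_2\tau\rfloor$ and $\ell=\tau/N$. By continuity there is a $\beta\asymp\sqrt\tau$ for which $A=2^N-1$. Define
\begin{equation}
\Theta=\frac{x/\ell}{1-(1-1/\ell)x},\qquad
K=\frac{1-(1-\epsilon)x}{\epsilon\ell\,[1-(1-1/\ell)x]}\cdot\frac{(1+\Theta)^N-1}{A\Theta}.
\end{equation}
For $\epsilon\ell\ge1$ both factors of $K$ are probability generating functions. Also $K'(1)=N2^{N-1}\ell/A-1/\epsilon\le\tau-1$, so $k$ has memory $\tau$. The coefficients of the first factor decrease from $1/(\epsilon\ell)$, which gives $\|(1-x)K\|_1\le C/\ell$.

Start from $\phi_0=\bar\phi$, with $D_t=\bar m$ for $t<0$. Then (\ref{lin}) holds with no transient, all its sequences being zero at negative times, and
\[
H=1-\Psi^N,\qquad R=\frac{\epsilon x\,\Psi^N}{1-(1-\epsilon)x},\qquad
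\Psi=\frac1{1+\Theta}=1-\frac{x/\ell}{1-(1-2/\ell)x}.
\]
Since $\|\Psi\|_1=3/2$, both $\|H\|_1$ and $\|R\|_1$ are at most $2\tau^{0.3}$. On $|x|=1$ the identity $|1-ax|^2=(1-a)^2+a|1-x|^2$ gives $|\Psi|\le1+C/\ell$ and $|1-\Psi|\le C/(\ell|1-x|)$. So $|H|\le C\min[1,N/(\ell|1-x|)]$, and Parseval's identity yields $\|H\|_2^2\le CN/\ell=CN^2/\tau$.

Let $\gamma=\tau^{-0.45}$. By Azuma's inequality, $|(H\zeta)_t|\le b\gamma/2$ for all $t\le T$, except with probability at most $2T\exp(-c\tau^{0.1}/N^2)\le1/\tau$. On this event we show by induction that $|\psi_t|\le\gamma$. Suppose the bound holds up to time $t$. Then $|d_s|\le C$ and $|e_s|\le C\gamma^2$ for $s\le t$. For $s<t$ we have $|u_s|\le2\gamma/\epsilon$, so $|z_s|\le C\gamma$. Also $|z_t-z_{t-1}|\le C\beta/\ell\le\gamma$. Thus $|e'_s|\le C\gamma^2$ for $s\le t$. As $H$ and $R$ have no constant term, (\ref{lin}) gives
\[
|\psi_{t+1}+b^{-1}(H\zeta)_{t+1}|\le C\tau^{0.3}\gamma^2=C\tau^{-0.6},
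\]
which closes the induction. On the same event $|m(\phi_t)|\le C[\tau^{-1/2}+|(H\zeta)_t|]$. Finally $\EE|(H\zeta)_t|\le C\|H\|_2\le C\tau^{-1/2}\ln\tau$, which proves Theorem 3.

\emph{Conclusion} -- We have found how far a fading memory can cool the urn game. The square root law of \cite{BGM} has the optimal order up to $\tau\asymp\epsilon^{-2/3}$, and no fading memory or choice of temperature extends it. Beyond that point a second, shorter store keeps the gap falling through a range in which the flat window stalls. Eventually, at fixed $\epsilon$, a gap $\delta$ costs a memory of order $\delta^{-3}$, although $\delta^{-2}$ observations suffice to detect it. Agents who give their freshest observations less weight can avoid this cost. We have shown this only from a prepared state and for a finite, though very long, time, and we do not know whether the logarithms in Theorems 2 and 3 are needed. Finite populations, mixed memories and games with many urns remain to be treated.

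\end{document}
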